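# The Price of Classification Noise when Training and Test Distributions Differ

Claude

*Autonomous unpublished manuscript*

## Abstract

By what factor can random classification noise increase the number of examples needed to learn a concept class? The classical examples lose a factor $\log(1/\epsilon)$, but they use one distribution for both training and testing. We determine the worst factor for every atomless training distribution, every test distribution that has a density with respect to it, and every noise rate, up to constants in the sample size and the accuracy. The answer is governed by the Laplace transform of that density, and it is polynomial even under mild shifts. If the learner is tested on one half of the training domain, the factor is $\Theta(\epsilon^{-1/2})$ at any fixed noise rate. The upper bound follows from information inequalities that compare clean and noisy samples.

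## 1 Introduction

Suppose that a concept class can be learned from $m$ correctly labeled examples. How many examples are needed if each label is flipped with probability $\eta$? We call the ratio of the two numbers, for the worst class, the *price* of the noise.

Gentile and Helmbold [9] showed that in this noise model, due to Angluin and Laird [1], the price is not a constant. At a fixed noise rate, unions of $d$ intervals need order $(d/\epsilon)\log(1/\epsilon)$ examples to reach error $\epsilon$, whereas order $d/\epsilon$ clean examples suffice [10]. Their definition of learning also allows the training distribution $Q$ to differ from the test distribution $P$, both being known to the learner. Their theorem on intervals, however, takes $P=Q$. We ask what becomes of the logarithm when $P\ne Q$.

The answer is a single formula. Let $w=dP/dQ$, let $B$ be the upper $\epsilon$-quantile of $w$ under $P$, and let $K^*$ be the least $K\ge1$ such that

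$$\eta\int e^{-K\min\{1,\,w/B\}}\,dQ\;\le\;K^2\,\frac{\epsilon}{B}. \tag{1}$$

Then the price is of order $K^*/(1-2\eta)^2$. Theorem 6 gives the upper bound for every class, and Theorem 7 constructs classes that attain it for every pair with $Q$ atomless. The two bounds use accuracies that differ by a constant factor, and Section 5.3 makes the comparison precise. Three instances follow.

| Training and test distributions | Order of $K^*$ |
|---|---|
| $P=Q$ | $1+\ln^+(\eta/\epsilon)$ |
| $Q$ uniform on $[0,1]$, $P$ with density $(\gamma+1)x^\gamma$ | $1+(\eta/\epsilon)^{\gamma/(2\gamma+1)}$ |
| $P=Q(\cdot\mid A)$ with $Q(A)=1/B\le1/2$ | $1+\sqrt{\eta B/\epsilon}$ |

Thus every exponent in $(0,1/2]$ occurs with a bounded density ratio. The reason is that examples from regions of little test weight can reveal the target to a clean learner while being almost useless to a noisy one. When $P$ has no density with respect to $Q$, noise can square the sample size, and at fixed accuracy it can do no worse (Theorem 9).

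The best general upper bound known to us comes from the covering reduction of Benedek and Itai [3] and of Hopkins, Kane, Lovett and Mahajan [12]. One runs the clean learner on all $2^m$ labelings of a sample and selects among the outputs. With rejection sampling and Laird's bound for finite classes [14], this gives price $O(B/\epsilon)$ at a fixed noise rate. We reduce this to $O(\sqrt{B/\epsilon})$, which is optimal, and to less for the pairs that allow it.

Massart and Nédélec [16] and Zhivotovskiy and Hanneke [18] studied the logarithm for VC classes without shift. For $P=Q$ and fixed $\eta$, a logarithmic price can also be derived by local entropy methods [4], so we regard that case as a check on the formula. Hanneke and Kpotufe [11] obtained minimax rates under shift in terms of the VC-dimension. Such rates do not compare the clean and noisy complexities of one class on one pair of distributions.

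Section 2 fixes the notation. Section 3 presents the basic information inequality and the plan of the proof, and Section 4 sharpens the inequality. Section 5 derives the sample size bounds.

## 2 Preliminary definitions and notation

A concept is a measurable function $c:\mathcal X\to\{0,1\}$, identified with its set of positive instances. A *clean example* is $Z=(X,c(X))$ with $X\sim Q$. In a *noisy example* $\hat Z$ the label is flipped independently with probability $\eta\in(0,1/2)$. We put $\rho=1-2\eta$ and write $Z^m$, $\hat Z^n$ for independent samples.

Logarithms are natural, $\mathcal H$ is the binary entropy, and $\mathrm{kl}$ is the binary relative entropy. We use standard properties of mutual information [6] and the bounds

$$2(p-q)^2\le \mathrm{kl}(p,q)\le \frac{(p-q)^2}{q(1-q)}. \tag{2}$$

As in [9], a learning function may be randomized, need not be computable, and may depend on the class $\mathcal C$ and on $P,Q,\eta$. It is jointly measurable in the sample and the test point.

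**Definition 1** *The sample complexity $m_\eta(\epsilon)$ of $\mathcal C$ is the least $n$ for which some learning function maps $n$ noisy examples to a hypothesis $h$ with $E\,P(h\ne c)\le\epsilon$ for every $c\in\mathcal C$. The same quantity for clean examples is $m_0(\epsilon)$.*

Remark 1 below transfers the results to the PAC criterion with constant confidence. Except in Section 5.4, we assume that $w=dP/dQ$ exists and that $0<\epsilon\le1/2$.

**Definition 2** *Let $B=B(\epsilon)=\inf\{b:P(w>b)\le\epsilon\}$, and put*

$$a(x)=\min\{1,w(x)/B\},\qquad u=\epsilon/B,\qquad L(K)=\int e^{-Ka}\,dQ .$$

*Then $K^*=K^*(\epsilon)$ is the least $K\ge1$ with $\eta L(K)\le K^2u$.*

Note that $0<B<\infty$ and $P(w>B)\le\epsilon\le P(w\ge B)$.

For upper bounds we draw the target $C$ from a finitely supported distribution on $\mathcal C$. For a random variable $W$ and a measure $\nu$ on $\mathcal X$, define

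$$q_W(x)=\Pr(C(x)=1\mid W),\quad \beta_W(x)=E\min\{q_W(x),1-q_W(x)\},\quad \mathrm{err}_\nu(W)=\int\beta_W\,d\nu .$$

Thus $\mathrm{err}_P(W)$ is the least average error attainable from $W$. Adding information to $W$ cannot increase $\beta_W(x)$.

**Lemma 1** *If $\mathrm{err}_P(\hat Z^n)\le\epsilon'$ for every finitely supported distribution of $C$, then $m_\eta(2\epsilon')\le n$.*

*Proof.* Consider the functions $f(S,x)\in[0,1]$ of a sample and a test point. They form a convex, weak-* compact subset of $L^\infty\big((Q\times\text{counting})^n\times P\big)$. For each $c$, the risk $E\int|f(S,x)-c(x)|\,dP$ is affine and weak-* continuous in $f$. The minimax theorem [7] therefore gives one $f$ with risk at most $\epsilon'$ for all $c$. Rounding $f$ at $1/2$ at most doubles the risk. □

## 3 The method of exchanging examples

Call $O$ *fresh* if, given $C$, it is independent of the other variables under discussion. Expanding $I(V;C,O\mid W)$ in two ways gives, for fresh $O$,

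$$I(V;C\mid W,O)=I(V;C\mid W)-I(V;O\mid W). \tag{3}$$

For fresh examples, with $p=q_{V,W}(x)$ and $q=q_W(x)=E[p\mid W]$, we have

$$I(V;Z\mid W)=\int E\,\mathrm{kl}(p,q)\,dQ,\qquad I(V;\hat Z\mid W)=\int E\,\mathrm{kl}(\eta+\rho p,\eta+\rho q)\,dQ. \tag{4}$$

The ratio of these two quantities is unbounded. Nevertheless, $n$ noisy examples carry nearly all the information that $m$ clean ones carry about any $V$. The loss is at most $2m^2/(\rho^2n)$.

**Lemma 2** *For any $V$, any integer $t\ge1$, and fresh samples,*

$$I(V;Z^m)\le I(V;\hat Z^{mt})+\frac{2m}{\rho^2t}.$$

*Proof.* Let $p\in[0,1]$ have mean $q$ and variance $\sigma^2$. Jensen's inequality and $\ln(1+z^2)\le z$ give
$$E\,p\ln(p/q)\le q\ln(1+\sigma^2/q^2)\le\sigma .$$
The same holds for $1-p$, so $E\,\mathrm{kl}(p,q)\le2\sigma$. By (2), (4) and Cauchy–Schwarz, for every $W$,
$$I(V;Z\mid W)^2\le (2/\rho^2)\,I(V;\hat Z\mid W).$$

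Put $g_j=I(V;Z\mid W)-I(V;\hat Z^j\mid W)$. The chain rule gives
$$g_j\le I(V;Z\mid W,\hat Z^j),\qquad g_j-g_{j+1}=I(V;\hat Z_{j+1}\mid W,\hat Z^j).$$
If $g_t>0$, then for every $j<t$ we have $g_j>0$ and $g_j-g_{j+1}\ge\rho^2g_j^2/2$. Hence $1/g_{j+1}\ge1/g_j+\rho^2/2$. In all cases, therefore, $g_t\le2/(\rho^2t)$.

Now replace the $m$ clean examples one at a time by blocks of $t$ noisy ones, taking for $W$ the rest of the current sample. □

Replacing observations one at a time is the usual way to tensorize the "less noisy" order of Körner and Marton [13]. Conditioning on extra noisy observations recalls the pinning lemma [17]. The recursions here and in Lemma 4 are those of the Frank–Wolfe method [8].

To obtain a sample size bound, we take for $V$ a long list of noisy examples that imitate the test distribution. Then $I(V;C\mid W)$ measures the error attainable from $W$. It is small when $W$ is the clean sample, and by (3) it grows slowly as clean examples are exchanged. Lemma 2 is enough for the bound $\sqrt{B/\epsilon}$. To reach (1), we must also use the fact that little is lost at points whose labels are already predictable.

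## 4 Bounding the loss as a function of the current error

The exponential in (1) comes from the following inequality, which is proved in the appendix.

**Lemma 3** *Let $p\in[0,1]$ be a random variable with mean $q$. For all $\lambda\ge1$ and $s\ge0$,*

$$E\,\mathrm{kl}(p,q)\le\frac{16\lambda}{\rho^2}\,E\,\mathrm{kl}(\eta+\rho p,\eta+\rho q)+s\min\{q,1-q\}+\frac{24\,\eta\,e^{-s}}{\lambda}.$$

Put $\pi=\rho^2/32$. A *lazy example* $Z^\circ$ is a clean example with probability $\pi$ and a blank otherwise. Thus $I(V;Z^\circ\mid W)=\pi I(V;Z\mid W)$.

**Lemma 4** *For any $V,W$, any bounded measurable $s:\mathcal X\to[0,\infty)$, any integer $t\ge1$, and fresh examples,*

$$I(V;Z^\circ\mid W)-I(V;\hat Z^t\mid W)\le\pi\int s\,\beta_W\,dQ+\frac{48\pi\eta}{t+1}\int e^{-s}\,dQ .$$

*Proof.* Put $F=\pi\int s\beta_W\,dQ$ and $b=24\pi\eta\int e^{-s}dQ$, and let
$$g_j=I(V;Z^\circ\mid W)-I(V;\hat Z^j\mid W)-F .$$
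Apply Lemma 3 at each $x$, conditionally on $(W,\hat Z^j)$, with $\lambda=j+2$ and $s=s(x)$. Using (4) and $\beta_{W,\hat Z^j}\le\beta_W$, we obtain
$$g_j+F\le I(V;Z^\circ\mid W,\hat Z^j)\le\frac{j+2}{2}(g_j-g_{j+1})+F+\frac b{j+2}.$$
This implies $(j+1)(j+2)g_{j+1}\le j(j+1)g_j+2b$. Summing over $0\le j<t$ gives $g_t\le2b/(t+1)$. □

We next relate information to error. Let $\nu$ have total mass at most one, and let $0<r\le1/2$. A *$(\nu,r)$-probe* is blank with probability $1-\nu(\mathcal X)$. Otherwise it is an instance drawn from $\nu/\nu(\mathcal X)$, with its label flipped with probability $(1-r)/2$.

**Lemma 5** *If $U$ consists of $k$ fresh $(\nu,r)$-probes, then*

$$k\,r^2\,\mathrm{err}_\nu(W,U)\le I(U;C\mid W)\le6k\,r^2\,\mathrm{err}_\nu(W).$$

*Proof.* For $k=1$ the information equals
$$\int E\,\mathrm{kl}\Big(\tfrac{1-r}2+rC(x),\ \tfrac{1-r}2+rq\Big)\,d\nu,\qquad q=q_W(x).$$
The second argument lies in $[1/4,3/4]$. By (2), the conditional expectation given $W$ lies between $2r^2q(1-q)$ and $\frac{16}3r^2q(1-q)$. The information is therefore between $r^2\mathrm{err}_\nu(W)$ and $6r^2\mathrm{err}_\nu(W)$. The general case follows from the chain rule and the monotonicity of $\mathrm{err}_\nu$. □

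## 5 Applications

### 5.1 An upper bound for every class

The first term in Lemma 4 depends on the current error. We pay for it by revealing a few probes before each exchange, since the information they supply is proportional to the same error.

**Theorem 6** *For every class with $m_0(\epsilon)\le m$,*

$$m_\eta(62\epsilon)\le\frac{1600\,K^*}{(1-2\eta)^2}\Big(m+\ln\frac1\epsilon\Big).$$

*Proof.* Fix a finitely supported distribution of $C$. Put
$$K=K^*,\quad t=\lceil K\rceil,\quad M=\Big\lceil\frac{2m+8\ln(1/\epsilon)}{\pi}\Big\rceil,\quad d\nu=a\,dQ,\quad r=\min\{\rho,1/2\}.$$
Since $r\ge\rho/2$, we have $\pi\le r^2/8$. One noisy example yields one $(\nu,r)$-probe: keep it with probability $a(x)$, and add further label noise if $\eta<1/4$.

Take the following variables, independent given $C$:

- lazy examples $Z^\circ_1,\dots,Z^\circ_M$;
- blocks $N_1,\dots,N_M$ of $t$ noisy examples each;
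- blocks $U_1,\dots,U_{2M}$ of $t$ probes each.

For $0\le i\le M$ define
$$W_i=(Z^\circ_{>i},N_{\le i},U_{\le i}),\qquad V_i=U_{>i},\qquad \Psi_i=I(V_i;C\mid W_i).$$

*The start.* By Chernoff's bound, fewer than $m$ lazy examples are non-blank with probability at most $e^{-\pi M/8}\le\epsilon$. Hence $\mathrm{err}_P(W_0)\le2\epsilon$. Since $Ba\le w$, this gives $\mathrm{err}_\nu(W_0)\le2u$. By Lemma 5,
$$\Psi_0\le24\,tMr^2u. \tag{5}$$

*One exchange.* Fix $i\ge1$ and let $W=(Z^\circ_{>i},N_{<i},U_{\le i})$. Then $(W_{i-1},U_i)$ consists of the same variables as $(W,Z_i^\circ)$, and $W_i$ of the same variables as $(W,N_i)$. The chain rule and (3) give
$$\begin{aligned}\Psi_{i-1}&=I(U_i;C\mid W_{i-1})+I(V_i;C\mid W)-I(V_i;Z_i^\circ\mid W),\\ \Psi_i&=I(V_i;C\mid W)-I(V_i;N_i\mid W).\end{aligned}$$
The example $Z_i^\circ$ is blank with probability $1-\pi$, independently of everything else. So Lemma 5 gives
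$$I(U_i;C\mid W_{i-1})\ge tr^2\,\mathrm{err}_\nu(W,Z_i^\circ)\ge tr^2(1-\pi)\,\mathrm{err}_\nu(W)\ge\pi K\,\mathrm{err}_\nu(W).$$
Lemma 4 with $s=Ka$ gives
$$I(V_i;Z_i^\circ\mid W)-I(V_i;N_i\mid W)\le\pi K\,\mathrm{err}_\nu(W)+\frac{48\pi\eta L(K)}{t+1}.$$
The terms containing $\mathrm{err}_\nu(W)$ cancel. Since $\eta L(K)\le K^2u$, we are left with
$$\Psi_i-\Psi_{i-1}\le48\pi tu\le6\,tr^2u. \tag{6}$$

*The end.* By Lemma 5, (5) and (6),
$$tMr^2\,\mathrm{err}_\nu(W_M,V_M)\le\Psi_M\le30\,tMr^2u .$$
On $\{w\le B\}$ we have $w=Ba$. Hence
$$\mathrm{err}_P(W_M,V_M)\le30Bu+P(w>B)\le31\epsilon .$$
The pair $(W_M,V_M)$ contains no clean examples and can be generated from $3tM$ noisy ones. Lemma 1 gives $m_\eta(62\epsilon)\le3tM$, and
$$3tM\le6K\big(64m+256\ln(1/\epsilon)+1\big)/\rho^2 .$$
This is within the stated bound. □

### 5.2 A matching lower bound

The hard concepts have a *body*, which determines the test error, and a *key*, which encodes the body in a region of little test weight. The key is written with sparse sets. Density $\alpha$ can be distinguished from density zero with about $1/\alpha$ clean labels, but this takes about $\eta/(\rho\alpha)^2$ noisy ones when $\alpha$ is small.

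Keys are a familiar device in separations between learning models (see, e.g., [5]). So is the imitation of random labels by finely divided deterministic ones (see, e.g., [2]).

**Theorem 7** *Let $Q$ be atomless and $0<\kappa\le1$. For arbitrarily large $m$ there is a finite class with*

$$m_0(\kappa\epsilon)\le m\qquad\text{and}\qquad m_\eta(\epsilon/5)\ge\frac{2^{-16}\,\kappa\,K^*}{(1-2\eta)^2}\;m .$$

*Proof.* Write $K=K^*$. Choose $D\subseteq\{w\ge B\}$ with $P(D)=\epsilon$, so that $0<Q(D)\le u$. For a large integer $d$, use Lyapunov's convexity theorem to split $D$ into $D_1,\dots,D_d$ of equal $P$-measure and equal $Q$-measure. A concept has *body* $\theta\in\{0,1\}^d$ if it equals $\theta_j$ on $D_j$ for each $j$.

Let the body $\Theta$ be uniformly random. Suppose that a hypothesis computed from a sample $S$ has expected error at most $\epsilon/4$ on $D$. Its value at a $P$-random point of $D_j$ is a guess of $\Theta_j$, and these guesses have average error at most $1/4$. Independence of the bits, Fano's inequality and concavity of $\mathcal H$ give
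$$I(\Theta;S)\ge d\,(\ln2-\mathcal H(1/4))>d/8. \tag{7}$$

If $S$ consists of $n$ examples that are i.i.d. given $\Theta$, then $I(\Theta;S)$ is at most $n$ times the largest relative entropy of one example from a fixed reference law. Our reference law draws $x\sim Q$ and labels it 1 with probability $1/2$ on $D$ and $\eta$ elsewhere. By (2), the set $D$ contributes at most $\rho^2Q(D)$ to this relative entropy.

*Case $K\le4$.* Take all unions of the sets $D_j$. With $m=\lceil d/(\kappa Q(D))\rceil$ clean examples, memorization has expected error at most $\epsilon e^{-1/\kappa}\le\kappa\epsilon$. By (7),
$$m_\eta(\epsilon/5)\ge\frac d{8\rho^2Q(D)}\ge\frac{\kappa m}{16\rho^2}\ge\frac{\kappa Km}{64\rho^2}.$$

*Case $K>4$.* Here $\eta L(K)=K^2u$, by continuity. We have
$$L(K)\le\sum_{s\ge1}e^{1-s}\,Q(Ka\le s)\qquad\text{and}\qquad\sum_{s\ge1}e^{1-s/2}<5 .$$
So some integer $s\ge1$ satisfies
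$$Q(Ka\le s)\ge\frac{e^{s/2}K^2u}{5\eta}\ge10u .$$
Remove from $\{Ka\le s\}$ the sets $D$ and $\{w>B\}$, each of $Q$-measure at most $u$. The remainder $R$ satisfies
$$Q(R)\ge \frac{e^{s/2}K^2u}{7\eta},\qquad w\le \frac{Bs}K\ \text{ on }R .$$
Set
$$\ell=\lceil e^{s/2}\rceil,\qquad\mu=\frac{K^2u}{14\eta},\qquad\frac1\alpha=\Big\lceil\frac{Ks}{\kappa\eta}\Big\rceil .$$
Then $\ell\ge2$, $\ell\mu\le Q(R)$, and
$$\frac{\kappa Ku}{28s}\le\alpha\mu\le\frac{\kappa Ku}{14s},\qquad\frac{2\mu\alpha^2}{\eta}\le u. \tag{8}$$

*The class.* Let $k$ be a large multiple of 8 and put $d=sk/8$. A Hamming ball of radius $k/8$ in $\{1,\dots,\ell\}^k$ has at most $\binom k{k/8}\ell^{k/8}\le2^{0.55k}\ell^{k/8}\le\ell^{3k/4}$ points. Greedy selection gives at least $\ell^{k/4}\ge2^d$ words at mutual distance greater than $k/8$. Assign distinct words $g(\theta)$ to the bodies $\theta$.

Choose disjoint cells $R_{ij}\subseteq R$, for $i\le k$ and $j\le\ell$, each of $Q$-measure $\mu/k$. Divide each cell into $G$ groups of equal $Q$-measure, with $G$ chosen below. Divide each group into $1/\alpha$ slots of equal $Q$-measure. A *thin subset* of a cell consists of one slot from each of its groups. A concept in the class consists of a body $\theta$ together with arbitrary thin subsets of the $k$ cells $R_{i,g_i(\theta)}$.

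*Clean examples.* A positive example in $R_{ij}$ reveals that $g_i(\theta)=j$. Take $m=\lceil16k/(\alpha\mu)\rceil$. The probability that at least $k/8$ symbols remain hidden is at most
$$2^k(1-\alpha\mu/8)^m\le e^{-k}.$$
Otherwise $\theta$ is determined, and the learner outputs the body alone. By (8), the thin subsets it omits have $P$-measure at most $(Bs/K)\alpha\mu\le\kappa\epsilon/14$. So $m_0(\kappa\epsilon)\le m$ for large $k$. Also by (8),
$$m\le\frac{17k}{\alpha\mu}\le\frac{3808\,d}{\kappa Ku}. \tag{9}$$

*Noisy examples.* Let $n=\lfloor d/(16\rho^2u)\rfloor$ and $G=20n^2$. Draw $\Theta$ and all the slots uniformly and independently.

Compare this with an ideal experiment in which each instance falling in a cell $R_{i,g_i(\Theta)}$ receives an independent Bernoulli$(\alpha)$ label before the noise is applied. In the ideal experiment the examples are i.i.d. given $\Theta$. By (2) and (8), each has relative entropy from the reference law at most
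$$\rho^2u+\mu\,\mathrm{kl}(\eta+\rho\alpha,\eta)\le\rho^2u+2\mu\rho^2\alpha^2/\eta\le2\rho^2u .$$
Thus $I(\Theta;S)\le d/8$, and by (7) every learner has expected error greater than $\epsilon/4$ on $D$.

Given $\Theta$ and the instances, the labels have the same law in both experiments unless two instances share a group. That event has probability at most $n^2/G=1/20$, and the error on $D$ never exceeds $\epsilon$. So in the real experiment every learner has expected error greater than $\epsilon/4-\epsilon/20=\epsilon/5$ on $D$.

Hence $m_\eta(\epsilon/5)\ge n+1\ge d/(16\rho^2u)$. Combining this with (9) and $16\cdot3808<2^{16}$ proves the theorem. □

**Remark 1** *Neither bound depends on the use of expected error. The proof of Theorem 7 shows that, for some target, the noisy learner has error at least $\epsilon/10$ with probability at least $1/9$. Theorem 6 holds, with $64\epsilon$ in place of $62\epsilon$, if the clean learner merely has error at most $\epsilon$ with probability at least $1/2$, provided that $m$ exceeds a threshold depending only on $u$. This is proved in the appendix.*

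### 5.3 Evaluating the price

For $\epsilon\le1/620$, define the price formally as
$$\Pi(\epsilon)=\limsup_{m\to\infty}\ \frac1m\,\sup\{m_\eta(62\epsilon):\ \mathcal C\text{ satisfies }m_0(\epsilon)\le m\}.$$

**Corollary 8** *Let $Q$ be atomless and put $\Gamma=B(\epsilon)/B(310\epsilon)$. For a universal constant $c_0>0$,*

$$\frac{c_0K^*(\epsilon)}{18\,\Gamma}\le c_0K^*(310\epsilon)\le(1-2\eta)^2\,\Pi(\epsilon)\le1600\,K^*(\epsilon).$$

*In particular, $(1-2\eta)^2\,\Pi(\epsilon)$ has the following orders.*

1. *If $P=Q(\cdot\mid A)$ with $Q(A)=1/B$, the order is $1+\ln^+(\eta/\epsilon)+\sqrt{\eta(B-1)/\epsilon}$.*
2. *If $Q$ is uniform on $[0,1]$ and $w=(\gamma+1)x^\gamma$ with $\gamma>0$, the order is $1+(\eta/\epsilon)^{\gamma/(2\gamma+1)}$, with constants depending on $\gamma$.*

*Proof.* The last inequality is Theorem 6. The middle one is Theorem 7 at accuracy $310\epsilon$ with $\kappa=1/310$.

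For the first, mark the quantities at accuracy $310\epsilon$ with primes. Then $\Gamma\ge1$, $a'\le\Gamma a$ and $u'=310\Gamma u$. With $K'=K^*(310\epsilon)$ and $K=18\Gamma K'$, we get $\eta L(K)\le\eta L'(K')\le K'^2u'\le K^2u$.

In part 1, $\Gamma=1$ and $a$ is the indicator of $A$. So (1) reads $\eta(B-1+e^{-K})\le K^2\epsilon$.

In part 2, $B(\epsilon)=(\gamma+1)(1-\epsilon)^{\gamma/(\gamma+1)}$. Hence $\Gamma\le2$ and $x^\gamma\le a(x)\le2x^\gamma$, so $L(K)=\Theta(K^{-1/\gamma})$ for $K\ge1$. □

Whenever $w$ is bounded, $\Gamma\to1$ as $\epsilon\to0$. For every such pair, the price is thus determined within a universal constant for all small $\epsilon$.

Part 1 also shows how little shift is needed to change the answer. At a fixed noise rate, the square root overtakes the logarithm once the training mass outside the test region is of order $\epsilon\ln^2(1/\epsilon)$.

### 5.4 Test distributions without a density

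Without a density ratio the price can be infinite, but the dependence on $m$ is still controlled.

**Theorem 9**
1. *For arbitrary $P$ and $Q$, if $m_0(\epsilon)\le m$ with $m\ge1$, then $m_\eta(14\epsilon)\le m\lceil8m/(\rho^2\epsilon)\rceil$.*
2. *Let $Q$ be atomless and let $P$ be concentrated on a point $x_0$. For every integer $j\ge1$ there is a finite class with $m_0(\epsilon)\le\lceil j\ln(1/\epsilon)\rceil$ for all $\epsilon\in(0,1)$, and with $m_\eta(1/5)\ge\eta j^2/(16\rho^2)$.*

*Proof.* 1) Let $V$ be one $(P,1/2)$-probe and let $t=\lceil8m/(\rho^2\epsilon)\rceil$. By Lemma 5, (3) and Lemma 2,
$$\tfrac14\,\mathrm{err}_P(\hat Z^{mt})\le I(V;C\mid\hat Z^{mt})\le I(V;C\mid Z^m)+\epsilon/4\le7\epsilon/4 .$$
Now apply Lemma 1, whose proof did not use $w$.

2) Take the empty concept and all sets $\{x_0\}\cup T$, where $T$ is a thin subset of $\mathcal X\setminus\{x_0\}$ with $\alpha=1/j$. A clean learner that predicts 1 after seeing a positive example errs with probability at most $e^{-m/j}$.

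Let the label of $x_0$ be a fair bit. In the ideal experiment of Theorem 7, each noisy example carries at most $2\rho^2\alpha^2/\eta$ nats about this bit. Hence $n\le\eta j^2/(16\rho^2)$ examples leave error greater than $1/4$. For large $G$, the error in the real experiment is greater than $1/5$. □

## 6 Conclusions and open problems

The worst-case price of classification noise is determined by the law of the density ratio $dP/dQ$ through (1). The logarithm found by Gentile and Helmbold corresponds to a constant ratio. The price becomes polynomial when enough training mass lies where the ratio is small.

Several questions remain. Our noisy learner comes from a minimax argument and knows $P$, $Q$ and $\eta$, and we do not know whether the same price is attainable without this knowledge. The classes of Theorem 7 have large VC-dimension, and it would be useful to know the price when the dimension is bounded. Finally, we have allowed the error to grow by a constant factor. The price for a factor close to one may follow a different law.

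## A Appendix

*Proof of Lemma 3.* Let
$$\phi(y,z)=y\ln\frac yz-y+z=\int_z^y\frac{y-v}{v}\,dv .$$
This function is homogeneous of degree one, and $\mathrm{kl}(p,q)=\phi(p,q)+\phi(1-p,1-q)$. The integral form and $\ln v\le v-1$ give
$$\frac{(y-z)^2}{2\max\{y,z\}}\le\phi(y,z)\le\frac{(y-z)^2}{z}. \tag{10}$$

Let $Y\ge0$ be bounded with mean $z>0$. Put $\psi(y)=\phi(y+1,z+1)$ and $\Delta=E\psi(Y)$. We first show that, for $\lambda\ge1$ and $s\ge0$,
$$E\phi(Y,z)\le15\lambda\Delta+sz+24e^{-s}/\lambda. \tag{11}$$

Suppose $z\ge1$. For $y\ge z$, the integral form gives $\phi(y,z)\le2\psi(y)$. For $y<z$, (10) gives $\phi(y,z)\le4\psi(y)$. So (11) holds.

Suppose $z<1$. By (10), $\psi(y)\ge(y-z)^2/6$ for $y\le2$, and $\psi(y)\ge y/12$ for $y>2$. Hence, for all $y\ge0$,
$$y\min\{y,2\}\le z^2+2z(y-z)+24\psi(y).$$
For $y>2$ we also have
$$y\ln(y/2)=\phi(y,2)+y-2\le\tfrac32\phi(y+1,3)+y\le14\psi(y).$$
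Jensen's inequality, under the law of $Y$ reweighted by $Y/z$, now gives
$$\begin{aligned}E\phi(Y,z)&=E\big[Y\ln(Y/2);\,Y>2\big]+E\Big[Y\ln\frac{\min\{Y,2\}}z\Big]\\&\le14\Delta+z\ln(1+24\Delta/z^2).\end{aligned}$$
For $v\ge0$ we have $\ln(1+v^2)\le2\ln(1+v)\le s+2e^{-s/2}v$. So the last term is at most
$$sz+2e^{-s/2}\sqrt{24\Delta}\le sz+\lambda\Delta+24e^{-s}/\lambda .$$
This proves (11).

To prove the lemma, we may assume by symmetry that $0<q\le1/2$, the case $q=0$ being trivial. Write $J=E\,\mathrm{kl}(\eta+\rho p,\eta+\rho q)$ and take $Y=\rho p/\eta$. Homogeneity gives
$$E\phi(p,q)=(\eta/\rho)\,E\phi(Y,z),\qquad \eta\Delta=E\phi(\eta+\rho p,\eta+\rho q)\le J.$$
Applying (11) with $\lambda/\rho$ in place of $\lambda$ yields
$$E\phi(p,q)\le15\lambda J/\rho^2+sq+24\eta e^{-s}/\lambda .$$
Finally, (10) and (2) give $E\phi(1-p,1-q)\le2\,\mathrm{Var}(p)\le J/\rho^2$. Adding the two bounds proves the lemma. □

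*Proof of the upper bound in Remark 1.* The clean learner entered the proof of Theorem 6 only through (5), so it suffices to replace that bound. Its random bits can be attached to the training instances as an extra coordinate, so we may assume it is deterministic.

Let $S=Z^m$, with instances $X_1,\dots,X_m$. Given $C$, we construct a clean sample $S'$ whose law is that of $S$ conditioned on the learner's success. This law has relative entropy at most $\ln2$ from the law of $S$.

We use Marton's sequential coupling [15]. Let $f_i$ be the required $Q$-density of $X_i'$ given $C$ and $X'_{<i}$. Put
$$\tau_i=\int(f_i-1)^+dQ,\qquad k_i=\int f_i\ln f_i\,dQ .$$
Keep $X'_i=X_i$ with probability $\min\{1,f_i(X_i)\}$, and otherwise draw $X'_i$ from the density $(f_i-1)^+/\tau_i$. By the chain rule, $\sum_iEk_i\le\ln2$. By Pinsker's and Jensen's inequalities, the average of the $E\tau_i$ is at most $\tau=m^{-1/2}$.

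Compare this construction with one that ignores $C$. It keeps each example with probability $1-\tau$, and otherwise draws a new instance from $Q$ with a fair random label. Record the keep-or-replace decisions in both constructions. Averaged over $X_i$, the relative entropy of step $i$ is at most
$$\ln\frac1{1-\tau}+\tau_i\ln\frac2\tau+\int(f_i-1)^+\ln\frac{(f_i-1)^+}{\tau_i}\,dQ .$$
The integral is at most $\tau_i\ln(1/\tau_i)+\int_{f_i>1}f_i\ln f_i\,dQ\le\tau_i\ln(1/\tau_i)+k_i+\tau_i$. Summing over $i$ and using the concavity of $v\ln(1/v)$ gives
$$I(S';C\mid S)=O(\sqrt m\ln m).$$

The learner succeeds almost surely on $S'$, so $\mathrm{err}_\nu(S,S')\le u$. By Lemma 5,
$$I(V_0;C\mid S)\le I(V_0;C\mid S,S')+I(S';C\mid S)\le12\,tMr^2u+O(\sqrt m\ln m).$$
By (3), further clean examples can only decrease the left side. With probability at most $\epsilon$, fewer than $m$ lazy examples are non-blank. In that event the information is at most $12\,tMr^2\nu(\mathcal X)\le12\,tMr^2/B$. Hence
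$$\Psi_0\le24\,tMr^2u+O(\sqrt m\ln m).$$

Since $tMr^2\ge16m$, this is at most $25\,tMr^2u$ once $m$ exceeds a threshold depending only on $u$. The rest of the proof of Theorem 6 then gives average error $32\epsilon$, and Lemma 1 gives $64\epsilon$. □
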